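# Balanced minorants and the Bertsekas constraint qualification in stable strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bertsekas constraint qualification, i.e., the weak* closedness of the sums $\sum_i\partial^\varepsilon f_i(x)$, removes the duality gap for a finite sum of proper lower semicontinuous convex functions, but it need not provide dual solutions. For finite-dimensional feasible sets, we determine when it does, given the traces of the functions on the affine hull of the feasible set. It implies stable strong duality for all families with these traces and this feasible set if and only if every extreme affine minorant of the sum of the traces is balanced. This means that the minorant is a sum of minorants which miss the respective traces by the same positive amount at some feasible point. We also give a pointwise version and, for real-valued, differentiable, strictly convex and supercoercive traces, we characterize the converse implication. For two positive definite quadratic traces whose difference is definite, the qualification can hold while the dual problem has no solution for almost every linear perturbation.

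**Key words** Stable strong duality - Bertsekas constraint qualification - Closed epigraph condition - Fenchel duality of the sum - Approximate subdifferentials

## 1 Introduction

Two closedness conditions are in common use in the duality theory of sums of convex functions. The closed epigraph condition of [5] and [4] is equivalent to stable strong duality. The closedness of sums of $\varepsilon$-subdifferentials was introduced in [1] for extended monotropic programming, and was carried over to locally convex spaces in [3], [6] and [2]. It guarantees a zero duality gap. An example in [6], reproduced in [2, Example 3.6], satisfies the second condition but not the first. Borwein, Burachik and Yao [2, Section 1] leave open whether a more precise relationship between the two can be established.

Let $X$ be a locally convex Hausdorff space, let $m\ge 2$, and let $f_1,\dots,f_m$ be proper lower semicontinuous (lsc) convex functions on $X$ with *feasible set* $D:=\bigcap_i\operatorname{dom}f_i\neq\emptyset$. Put $p:=\sum_i f_i$. Each $x^*\in X^*$ gives rise to the pair of problems

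$$(\mathrm P)_{x^*}:\quad \inf_{x\in X}\{p(x)-\langle x^*,x\rangle\},\qquad\qquad (\mathrm{FD})_{x^*}:\quad \sup_{x_1^*+\dots+x_m^*=x^*}\ -\sum_i f_i^*(x_i^*).$$

*Strong duality* holds at $x^*$ if $\inf(\mathrm P)_{x^*}=\max(\mathrm{FD})_{x^*}$. We compare two properties:

- *Stable strong duality* (SSD): strong duality holds at every $x^*\in X^*$.
- *Bertsekas constraint qualification* (BCQ): $\sum_i\partial^\varepsilon f_i(x)$ is $w^*$-closed for all $x\in D$ and all $\varepsilon>0$.

Our starting point is an asymmetry in the work of Dinh, Goberna, López and Volle. For $m=2$, [7, Proposition 4.1] gives two criteria for a zero gap: BCQ, and the closedness of the sets

$$\bigcup_{\varepsilon_1+\varepsilon_2=\varepsilon}\big[\partial^{\varepsilon_1}f_1(x)+\partial^{\varepsilon_2}f_2(x)\big],\qquad x\in D,\ \varepsilon>0. \tag{1.1}$$

Then [7, Proposition 4.2] shows that the second criterion is equivalent to SSD unless $p$ is affine on $D$. No such statement is made for BCQ. The example in [6] does not rule one out, because its feasible set is a single point. We therefore ask: *which condition on the primal data takes the place of non-affinity for BCQ?*

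By primal data we mean the *traces* $\varphi_i$, that is, the restrictions of the $f_i$ to the affine hull of $D$. An affine minorant of $\sum_i\varphi_i$ is called *balanced* if it is a sum of affine minorants $u_i\le\varphi_i$ such that

$$\varphi_1(x)-u_1(x)=\dots=\varphi_m(x)-u_m(x)>0\quad\text{for some }x\in D.$$

Suppose that $\dim D<\infty$. We prove that BCQ implies SSD for all families with the given feasible set and traces if and only if every extreme point of the set of affine minorants of $\sum_i\varphi_i$ is balanced (Corollary 4.1). This comes from a characterization for each single linear perturbation (Theorem 4.1). No smoothness is required, and the ambient space $X$ is arbitrary.

For two real-valued, differentiable, strictly convex traces, the criterion depends only on the *difference* $\varphi_1-\varphi_2$. BCQ guarantees the subdifferential sum rule at $r$ exactly when the tangent hyperplane to the graph of $\varphi_1-\varphi_2$ at $r$ meets that graph again. For such traces on $\mathbb R^k$ that are also supercoercive, we decide as well when SSD implies BCQ. Thus, for this class of traces, the question in [2] is answered in both directions.

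Section 2 fixes the notation and translates BCQ into the language of affine minorants. Section 3 shows that BCQ has a Hahn–Banach type consequence when $\dim D<\infty$. Section 4 contains the main characterization, and Section 5 treats differentiable traces.

## 2 Preliminaries

All spaces are real locally convex Hausdorff spaces, and their duals carry the $w^*$-topology. Given such a space $Z$, we write $\Gamma(Z)$ for the proper lsc convex functions on $Z$ and $\mathcal A(Z)$ for the continuous affine ones. We identify $(z^*,\alpha)\in Z^*\times\mathbb R$ with $\langle z^*,\cdot\rangle-\alpha\in\mathcal A(Z)$. Then $\operatorname{epi}h^*$ is the set of continuous affine minorants of $h\in\Gamma(Z)$, and $h$ is their supremum. For $u\in\mathcal A(Z)$ and $c\in\mathbb R$, the symbol $u-c$ denotes the function $z\mapsto u(z)-c$.

For $a\in\operatorname{dom}h$ and $\varepsilon\geq0$, the $\varepsilon$-subdifferential is described by

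$$z^*\in\partial^\varepsilon h(a)\iff h(a)-\varepsilon+\langle z^*,\cdot-a\rangle\in\operatorname{epi}h^*. \tag{2.1}$$

If $\varepsilon>0$, this set is nonempty and, by [12, Theorem 2.4.11],

$$\sup_{z^*\in\partial^\varepsilon h(a)}\langle z^*,d\rangle=\inf_{t>0}\frac{h(a+td)-h(a)+\varepsilon}{t}\qquad\forall d\in Z. \tag{2.2}$$

It is $w^*$-compact if $h$ is continuous at $a$ [12, Theorem 2.4.9].

We say that $\ell\in\mathcal A(X)$ *splits* if it belongs to the convex set $\mathbb E:=\sum_i\operatorname{epi}f_i^*$. The definitions give the following facts.

- Strong duality holds at $x^*\in\operatorname{dom}p^*$ if and only if $(x^*,p^*(x^*))$ splits. It is automatic at $x^*\notin\operatorname{dom}p^*$.
- The *sum rule* $\partial p(r)=\sum_i\partial f_i(r)$ holds at $r\in D$ if and only if every $\ell\in\operatorname{epi}p^*$ with $\ell(r)=p(r)$ splits.
- SSD holds if and only if every $\ell\in\operatorname{epi}p^*$ splits.

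SSD is also equivalent to the *closed epigraph condition*, namely that $\mathbb E$ is $w^*$-closed [2, Proposition 3.11].

From now on, we fix a space $V$ and functions $\varphi_1,\dots,\varphi_m\in\Gamma(V)$ that are all finite and continuous at some common point. We put

$$D:=\bigcap_i\operatorname{dom}\varphi_i,\qquad \varphi:=\sum_i\varphi_i,\qquad K_i:=\operatorname{epi}\varphi_i^*,\qquad K:=\operatorname{epi}\varphi^*.$$

The Moreau–Rockafellar theorem [12, Theorem 2.8.7] gives $K=\sum_iK_i$. Interiors of $D$ are taken in $V$.

**Definition 2.1** An *extension* of $(\varphi_i)$ is a family $f_1,\dots,f_m\in\Gamma(X)$, where $X$ contains $V$ as a topological linear subspace, such that $f_i|_V=\varphi_i$ for all $i$ and $\bigcap_i\operatorname{dom}f_i=D$. A property *forces* another one if every extension having the first has the second.

After a translation, *every* family in $\Gamma(X)$ with a nonempty finite-dimensional feasible set is an extension of its traces on $V=\operatorname{aff}D$. Indeed, the traces are continuous on the relative interior of $D$. For any extension, $\ell\in\mathcal A(X)$ belongs to $\operatorname{epi}p^*$ if and only if $\ell|_V\in K$.

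**Definition 2.2** A tuple $(u_i)\in\prod_iK_i$ is *balanced at* $(x,\varepsilon)\in D\times\,]0,+\infty[$ if $u_i(x)=\varphi_i(x)-\varepsilon$ for all $i$. It is *balanced* if it is balanced at some $(x,\varepsilon)$. An element of $K$ is *balanced* if it is the sum of a balanced tuple.

**Lemma 2.1** *Let $(f_i)$ be an extension. For all $x\in D$ and $\varepsilon>0$,*

$$\overline{\sum_i\partial^\varepsilon f_i(x)}=\Big\{x^*\in X^*:\ x^*|_V\in\sum_i\partial^\varepsilon\varphi_i(x)\Big\}. \tag{2.3}$$

*Consequently, BCQ holds if and only if, for every tuple $(u_i)$ balanced at some $(x,\varepsilon)$, each $\ell\in\mathcal A(X)$ with $\ell|_V=\sum_iu_i$ can be written as*

$$\ell=\sum_i\ell_i,\qquad \ell_i\in\operatorname{epi}f_i^*,\qquad \ell_i(x)=u_i(x). \tag{2.4}$$

**Proof.** We first check that $\Sigma:=\sum_i\partial^\varepsilon\varphi_i(x)$ is $w^*$-closed (compare [2, Lemma 4.2]). Let $x_0\in D$ be a common point of continuity, and take nets $y_i^\nu\in\partial^\varepsilon\varphi_i(x)$ whose sum converges. The numbers $\langle y_i^\nu,x_0-x\rangle$ are bounded above by $\varphi_i(x_0)-\varphi_i(x)+\varepsilon$. Their sum over $i$ converges, so they are eventually bounded below. Hence, for some $M>0$, the net $y_i^\nu$ eventually lies in the compact set $\partial^M\varphi_i(x_0)$. Passing to convergent subnets shows that the limit of the sum is in $\Sigma$.

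Now compare support functions by means of (2.2). On $V$, the sets $\sum_i\partial^\varepsilon f_i(x)$ and $\Sigma$ have the same support function. If $d\notin V$, there is an index $i$ with $f_i(x+td)=+\infty$ for all $t>0$; otherwise $x+td\in D\subset V$ for small $t>0$. So the support function of $\sum_i\partial^\varepsilon f_i(x)$ is $+\infty$ outside $V$. The separation theorem gives (2.3), and the last assertion follows from (2.1). ∎

## 3 Using closedness to extend affine minorants

Lemma 2.1 has the following immediate consequence, in any dimension.

**Proposition 3.1** *Let $(f_i)$ be an extension satisfying BCQ. If $\ell\in\mathcal A(X)$ and $\ell|_V$ is a balanced element of $K$, then $\ell$ splits.*

In finite dimension, BCQ also gives information on each function separately. The tool is a form of Rådström's cancellation law [9] in which the larger side need not be closed. Such forms are known (see [8, Proposition 2.16] and the discussion there). We prove the case that we use.

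**Lemma 3.1** *Let $Q,R\subset\mathbb R^k$ be nonempty compact convex sets, and let $P\subset Q$ be convex. If $Q+R\subset P+R$, then $P=Q$.*

**Proof.** We argue by induction on $\dim Q$. Since $P\ne\emptyset$, the case $\dim Q=0$ is clear. Let $\dim Q>0$. For a linear functional $d$ that is not constant on $Q$, let $Q_d$ and $R_d$ be its sets of maximizers on $Q$ and $R$. The hypothesis gives $Q_d+R_d\subset(P\cap Q_d)+R_d$, so $Q_d\subset P$ by induction. The sets $Q_d$ cover the relative boundary of $Q$, whose convex hull is $Q$. ∎

**Theorem 3.1 (Extension of minorants)** *Assume that $\dim V<\infty$, and let $(f_i)$ be an extension satisfying BCQ. If $u\in K_i$ and $u(x)<\varphi_i(x)$ for some $x\in D$, then $u$ is the restriction of an element of $\operatorname{epi}f_i^*$.*

**Proof.** Since $\varphi_i-u$ is lsc and $\operatorname{int}D$ is dense in $D$, we may take $x\in\operatorname{int}D$. Put $\varepsilon:=\varphi_i(x)-u(x)$ and

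$$Q:=\partial^\varepsilon\varphi_i(x),\qquad R:=\sum_{j\ne i}\partial^\varepsilon\varphi_j(x),\qquad P:=\{x^*|_V:\ x^*\in\partial^\varepsilon f_i(x)\}.$$

The sets $Q$ and $R$ are compact and convex, and $P$ is a convex subset of $Q$. Every element of $Q+R$ extends to an element of $X^*$. By (2.3) and BCQ, the latter lies in $\sum_j\partial^\varepsilon f_j(x)$. Thus $Q+R\subset P+R$, and Lemma 3.1 gives $P=Q$. The linear part of $u$ is in $Q$, so (2.1) concludes the proof. ∎

**Corollary 3.1** *Assume that $\dim V<\infty$ and that no $\varphi_i$ is affine on $D$. Let $(f_i)$ be an extension satisfying BCQ.*

(a) *For each $x^*\in X^*$, strong duality holds at some point of $x^*+V^\perp$.*

(b) *SSD holds if the normal cones at some $x_0\in\operatorname{int}D$ satisfy $\sum_iN_{\operatorname{dom}f_i}(x_0)=V^\perp$. In particular, it holds if $\dim X\le\dim V+1$.*

**Proof.** Let $\ell\in\operatorname{epi}p^*$ and write $\ell|_V=\sum_iu_i$ with $u_i\in K_i$. By Theorem 3.1, $u_i$ extends to some $\ell_i\in\operatorname{epi}f_i^*$, and then $\ell-\sum_i\ell_i\in V^\perp$. As $p^*$ is constant on the cosets of $V^\perp$, taking $\ell=(x^*,p^*(x^*))$ proves (a).

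Under the hypothesis of (b), write $\ell-\sum_i\ell_i=\sum_in_i$ with $n_i\in N_{\operatorname{dom}f_i}(x_0)$. Each $n_i$ vanishes on $V$, because $x_0\in\operatorname{int}D$. Hence $n_i\le0$ on $\operatorname{dom}f_i$ and $\ell_i+n_i\le f_i$. So $\ell$ splits.

That hypothesis is trivial if $X=V$. Let $X=V\times\mathbb R$. If every $\operatorname{dom}f_i$ had a point with positive last coordinate, convexity would give $(x_0,\tau)\in\bigcap_i\operatorname{dom}f_i$ for small $\tau>0$, which is impossible. Hence some domain lies in $V\times\mathbb R_-$, and likewise some domain lies in $V\times\mathbb R_+$. The normal cones therefore add up to $V^\perp$. ∎

In particular, on $\mathbb R^2$, BCQ implies SSD whenever no $f_i$ is affine on $D$. Example 5.1 shows that this fails on $\mathbb R^3$.

## 4 Characterizing strong duality under the Bertsekas condition

We need extensions whose affine minorants are prescribed. Let $d\ge1$ and $X:=V\times\mathbb R^d\times\mathbb R$. The elements of $\mathcal A(X)$ are the functions

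$$[u,s,t]:(x,\sigma,\tau)\mapsto u(x)+\langle s,\sigma\rangle+t\tau,\qquad (u,s,t)\in\mathcal A(V)\times\mathbb R^d\times\mathbb R.$$

**Definition 4.1** A mapping $L_i:K_i\rightrightarrows\mathbb R^d$ is a *profile* for $\varphi_i$ if:

(P1) $L_i(u)\ne\emptyset$ and $L_i(u-c)=\mathbb R^d$ for all $u\in K_i$ and $c>0$;

(P2) the graph of $L_i$ is the projection, along the last coordinate, of a $w^*$-closed convex set $G_i\subset\mathcal A(V)\times\mathbb R^d\times\mathbb R$ such that $(u-c,s,t+c')\in G_i$ whenever $(u,s,t)\in G_i$ and $c,c'\ge0$.

**Proposition 4.1** *Let $L_i$ be a profile for $\varphi_i$, for $i=1,\dots,m$. Put $\theta_1:=-1$ and $\theta_i:=1$ for $i\ge2$. Then the functions*

$$f_i:=\sup\{[u,s,\theta_it]:\ (u,s,t)\in G_i\} \tag{4.1}$$

*form an extension. For $(u_i)\in\prod_iK_i$ and $(s,t)\in\mathbb R^d\times\mathbb R$, the following statements are equivalent:*

(i) $[\sum_iu_i,s,t]=\sum_i\ell_i$ *for some* $\ell_i\in\operatorname{epi}f_i^*$ *with* $\ell_i|_V=u_i$,

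(ii) $s\in\sum_iL_i(u_i)$.

*In particular, BCQ holds if $\sum_iL_i(u_i)=\mathbb R^d$ for every balanced tuple $(u_i)$.*

**Proof.** The set of affine functions in (4.1) is nonempty, $w^*$-closed, convex, and stable under subtraction of positive constants. The restrictions of its members to $V$ are exactly the elements of $K_i$, so it contains no vertical line. It is therefore the epigraph of a proper $w^*$-lsc convex function on $X^*$. By biconjugation, $f_i\in\Gamma(X)$ and this set is $\operatorname{epi}f_i^*$. Also $f_i|_V=\sup K_i=\varphi_i$.

Letting $t\to+\infty$ in (4.1) gives $f_i(x,\sigma,\tau)=+\infty$ whenever $\theta_i\tau>0$. So $\tau=0$ on $\bigcap_i\operatorname{dom}f_i$. Since $L_i$ takes the value $\mathbb R^d$, we have $f_i(x,\sigma,0)=+\infty$ for $\sigma\ne0$. Hence $\bigcap_i\operatorname{dom}f_i=D$.

[(i) ⟹ (ii)] follows from the description of $\operatorname{epi}f_i^*$.

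[(ii) ⟹ (i)] Write $s=\sum_is_i$ with $s_i\in L_i(u_i)$. By (P2), $[u_i,s_i,t_i]\le f_i$ as soon as $\theta_it_i$ is large enough. Take $t_2,\dots,t_m$ large and $t_1:=t-\sum_{i\ge2}t_i$.

The last assertion follows from Lemma 2.1. ∎

Part (a) of the next lemma inserts, at a prescribed point, the parabola used in the examples of [4] and [6]. Part (b) says in essence that a $\sigma$-compact convex set is a projection of a closed convex set, a fact that is probably folklore.

**Lemma 4.1** (a) *For $r\in\operatorname{dom}\varphi_i$, put $L_i^r(u):=\{0\}$ if $u(r)=\varphi_i(r)$, and $L_i^r(u):=\mathbb R$ otherwise. Then $L_i^r$ is a profile.*

(b) *If $\dim V<\infty$, every mapping that satisfies* (P1) *and has a convex $\sigma$-compact graph is a profile.*

**Proof.** (a) Property (P1) is clear. For (P2), take

$$G_i:=\{(u,s,t):\ u\in K_i,\ t\ge0,\ s^2\le t\,(\varphi_i(r)-u(r))\}.$$

This set is closed and convex because the cone $\{(s,t,\rho):t,\rho\ge0,\ s^2\le t\rho\}$ is.

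(b) Write the graph as $C=\bigcup_{j\ge1}C_j$, with each $C_j$ nonempty and compact. Fix a norm and put

$$c_j:=j\big(1+\max_{z\in C_j}\|z\|\big),\qquad T:=\bigcup_jC_j\times\{c_j\}.$$

Let $G_i$ be the closure of $\operatorname{co}T+\{(-c,0,c'):c,c'\ge0\}$. We only have to show that $(z,t)\in G_i$ implies $z\in C$.

By Carathéodory's theorem, there is an integer $N$ such that $(z,t)$ is the limit of a sequence

$$\sum_{l=1}^N\lambda_l^\nu\,\big(z_l^\nu,c_{j(l,\nu)}\big)+(-a^\nu,0,b^\nu).$$

Here the $\lambda_l^\nu$ are convex weights, $z_l^\nu\in C_{j(l,\nu)}$, and $a^\nu,b^\nu\ge0$. The last coordinates are bounded above by some $M$. After passing to a subsequence, each index $l$ is of one of two kinds:

- $j(l,\nu)$ is constant, $\lambda_l^\nu$ converges, and $z_l^\nu$ converges to a point of $C$;
- $j(l,\nu)\to\infty$, and then $\lambda_l^\nu(1+\|z_l^\nu\|)\le M/j(l,\nu)\to0$.

Thus $\sum_l\lambda_l^\nu z_l^\nu$ converges to a convex combination of points of $C$, hence to some $(u,s)\in C$. Then $a^\nu$ converges to some $a\ge0$, and $z=(u-a,s)\in C$ by (P1). ∎

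Faces are understood as in [10, Section 18]; they need not be exposed. When $\dim V<\infty$, the smallest face of $K$ containing $v\in K$ is

$$\Phi(v):=\{v'\in K:\ v=\lambda v'+(1-\lambda)v''\ \text{ for some }v''\in K,\ \lambda\in\,]0,1[\,\}.$$

**Theorem 4.1 (Strong duality via balance)** *Assume that $\dim V<\infty$, and let $v\in K$. The following statements are equivalent:*

(i) *for every extension satisfying BCQ, each $\ell\in\mathcal A(X)$ with $\ell|_V=v$ splits,*

(ii) *the same holds for the extensions defined on $X=V\times\mathbb R^2$,*

(iii) *$\Phi(v)$ contains a balanced element.*

*For $v=(\xi,\varphi^*(\xi))$ with $\xi\in\operatorname{dom}\varphi^*$, statement* (i) *says that BCQ forces strong duality at every $x^*$ with $x^*|_V=\xi$.*

**Proof.** [(iii) ⟹ (i)] Write $v=\lambda v'+(1-\lambda)v''$ with $\lambda\in\,]0,1[$. Here $v'=\sum_iu_i'$ for a tuple $(u_i')$ balanced at some $(x,\varepsilon)$, and $v''=\sum_iu_i''$ with $u_i''\in K_i$. Put

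$$w_i:=\frac{\lambda}{2-\lambda}\,u_i'+\frac{2-2\lambda}{2-\lambda}\,u_i''\in K_i .$$

Then $w_i(x)<\varphi_i(x)$ and $v=\frac\lambda2v'+(1-\frac\lambda2)\sum_iw_i$. By Theorem 3.1, each $w_i$ extends to a continuous affine minorant of $f_i$. The sum $\ell''$ of these minorants splits. If $\ell|_V=v$, the function

$$\ell':=\tfrac2\lambda\big(\ell-(1-\tfrac\lambda2)\ell''\big)$$

restricts to $v'$, so it splits by Proposition 3.1. Since $\ell$ is a convex combination of $\ell'$ and $\ell''$, it splits too.

[(i) ⟹ (ii)] is obvious.

[(ii) ⟹ (iii)] Suppose that $\Phi:=\Phi(v)$ contains no balanced element. We construct a counterexample to (ii) in three steps.

*Step 1: $\Phi$ contains no function $w-c$ with $w\in K$ and $c>0$.* Otherwise, being a face, it would contain $w-c'$ for all $c'>c$. Write $w=\sum_iw_i$ with $w_i\in K_i$, and fix $x\in D$. For large $\varepsilon$, the functions $w_i-\big(\varepsilon-\varphi_i(x)+w_i(x)\big)$ form a balanced tuple. Their sum is $w-c'$ for some $c'>c$, a contradiction.

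*Step 2: decomposition of $\Phi$.* Define

$$\Phi_i:=\Big\{u\in K_i:\ u+w\in\Phi\ \text{ for some }w\in\sum_{j\ne i}K_j\Big\}.$$

We check the known facts that $\Phi_i$ is a face of $K_i$ and that $\sum_i\Phi_i\subset\Phi$ (compare [11, Theorem 6.1]). The set $\Phi_i$ is convex. Suppose that $u+w\in\Phi$ as above, and that $u$ is a proper convex combination of $a,b\in K_i$. Then $a+w,b+w\in\Phi$, so $a,b\in\Phi_i$. Thus $\Phi_i$ is a face, and it is closed by [10, Corollary 18.1.1].

Given $u_i\in\Phi_i$ for each $i$, choose $u_j^i\in K_j$ with $u_i+\sum_{j\ne i}u_j^i\in\Phi$. The average of these $m$ elements of $\Phi$ is

$$\frac1m\sum_iu_i+\frac{m-1}m\sum_j\Big(\frac1{m-1}\sum_{i\ne j}u_j^i\Big).$$

This is a proper convex combination of $\sum_iu_i$ and an element of $K$. Hence $\sum_iu_i\in\Phi$.

*Step 3: the extension.* Put $L_i(u):=\{0\}$ for $u\in\Phi_i$, and $L_i(u):=\mathbb R$ for $u\in K_i\setminus\Phi_i$. Step 1 gives (P1). The graph of $L_i$ is convex because $\Phi_i$ is a face. It is $\sigma$-compact because $\Phi_i$ and $K_i$ are closed. Lemma 4.1(b) and Proposition 4.1 provide an extension on $V\times\mathbb R^2$.

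If $(u_i)$ is balanced, then $\sum_iu_i\notin\Phi$. By Step 2, some $u_i$ lies outside $\Phi_i$, and so $\sum_iL_i(u_i)=\mathbb R$. Hence BCQ holds. On the other hand, every decomposition $v=\sum_iu_i$ with $u_i\in K_i$ has $u_i\in\Phi_i$ for all $i$, so that $\sum_iL_i(u_i)=\{0\}$. By Proposition 4.1, $[v,1,0]$ does not split. ∎

**Corollary 4.1 (Stable strong duality via balance)** *Assume that $\dim V<\infty$. Then BCQ forces SSD if and only if every extreme point of $\operatorname{epi}\varphi^*$ is balanced. If some extreme point is not balanced, there is an extension on $V\times\mathbb R^2$ that satisfies BCQ but not SSD.*

**Proof.** If $v$ is extreme, then $\Phi(v)=\{v\}$. Theorem 4.1 then gives the necessity and the last assertion.

For the sufficiency, note that $K$ contains no line. Indeed, the direction of such a line would be an affine function vanishing on $D$, and $\operatorname{int}D\ne\emptyset$. By [10, Corollary 18.5.3], each face $\Phi(v)$ has an extreme point, which is also extreme in $K$. So Theorem 4.1(iii) holds for all $v\in K$. ∎

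**Remark 4.1** The face $\Phi(v)$ cannot be replaced by $\{v\}$ in Theorem 4.1(iii). Let $V=\mathbb R$ and $\varphi_1(x)=|x|$. Let $\varphi_2(x)=x^2$ on $[-\frac12,\frac12]$, with value $+\infty$ elsewhere. The only decomposition of $v=0$ is $0+0$, and it is not balanced. However, $v$ is the midpoint of the minorants $\pm x/2$, and the pair $(x/2,0)$ is balanced at $(\frac12,\frac14)$.

**Remark 4.2** By Corollary 3.1(b), the two additional dimensions in Corollary 4.1 cannot be reduced to one when no trace is affine on $D$.

## 5 The case of differentiable traces

In this section, the $\varphi_i$ are real-valued, continuous and Gâteaux differentiable on $V$, so $D=V$. For $r\in V$, consider the tangent functions and the Bregman distances

$$T_i^r:=\varphi_i(r)+\langle\nabla\varphi_i(r),\cdot-r\rangle,\qquad T^r:=\sum_iT_i^r,\qquad B_i(x,r):=\varphi_i(x)-T_i^r(x).$$

The function $T_i^r$ is the only element of $K_i$ that agrees with $\varphi_i$ at $r$. Hence it is an extreme point of $K_i$. Likewise, $T^r$ is the only element of $K$ that agrees with $\varphi$ at $r$, and $(T_i^r)$ is its only decomposition in $\prod_iK_i$. We call $r$ a *balance point* if $T^r$ is balanced, that is, if

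$$B_1(x,r)=\dots=B_m(x,r)>0\quad\text{for some }x\in V.$$

If $m=2$ and $\varphi$ is strictly convex, this means that the tangent hyperplane to the graph of $\varphi_1-\varphi_2$ at $r$ meets that graph at a second point. The first result needs no restriction on the dimension.

**Theorem 5.1 (Sum rule)** *BCQ forces the sum rule at $r\in V$ if and only if $r$ is a balance point.*

**Proof.** The sufficiency follows from Proposition 3.1. Suppose that $r$ is not a balance point, and apply Proposition 4.1 to the profiles $L_i^r$ of Lemma 4.1(a). We have $\sum_iL_i^r(u_i)=\mathbb R$ unless $(u_i)=(T_i^r)$, and this tuple is not balanced. So BCQ holds. But $[T^r,1,0]$ does not split, and the sum rule fails at $r$. ∎

**Example 5.1** Let $a,b>0$ and define on $\mathbb R^3$

$$h(x,\sigma,\tau):=\begin{cases}\big(|x|+\sigma^2/\tau\big)^2,&\tau>0,\\ x^2,&\sigma=\tau=0,\\ +\infty,&\text{otherwise.}\end{cases}$$

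Put $f_1:=ah$ and $f_2(x,\sigma,\tau):=b\,h(x,\sigma,-\tau)$. The traces on $V=\mathbb R$ are $ax^2$ and $bx^2$. Writing $u=(y,\alpha)$, the function $f_1$ is given by (4.1) with

$$G_1=\{(u,s,t):\ \alpha\ge y^2/(4a),\ t\ge0,\ s^2\le8t\sqrt{a\alpha}\}.$$

Indeed, with $\lambda=2\sqrt{a\alpha}$ and $\tau>0$, the supremum in (4.1) equals $\sup_{\lambda\ge0}\{\lambda(|x|+\sigma^2/\tau)-\lambda^2/(4a)\}$, and the case $\tau\le0$ is immediate. The same holds for $f_2$, with $b$ in place of $a$. The profiles are $L_1^0$ and $L_2^0$, so strong duality fails at $x^*=(0,1,0)$ for all $a,b$.

The origin is a balance point exactly when $a=b$. By Theorem 5.1 and its proof, *BCQ holds if and only if $a\ne b$*. Thus BCQ does not imply SSD even when both functions are strongly convex on a feasible line. By [7, Proposition 4.2], some of the sets (1.1) are not closed here.

We call the traces *regular* if $V=\mathbb R^k$, $k\ge1$, and each $\varphi_i$ is real-valued, differentiable, strictly convex and supercoercive. In that case $\nabla\varphi_i$ and $\nabla\varphi$ are continuous bijections of $\mathbb R^k$ [10, Corollary 25.5.1 and Theorem 26.6]. Hence $r\mapsto T_i^r$ is a continuous bijection onto the graph of $\varphi_i^*$. Moreover, for any extension, $(x^*,p^*(x^*))$ restricts to $T^r$, where $\nabla\varphi(r)=x^*|_V$. So SSD amounts to the sum rule at all $r\in V$.

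The next theorem shows that the sum rule can fail simultaneously at all the points where Theorem 5.1 allows it to fail.

**Theorem 5.2 (Simultaneous failure)** *Assume that the traces are regular, and let $U$ be the set of points that are not balance points. Then BCQ forces SSD if and only if $U=\emptyset$. Moreover, there is an extension on $\mathbb R^k\times\mathbb R^{k+1}\times\mathbb R$ that satisfies BCQ and for which strong duality fails at $x^*=(\nabla\varphi(r),s,t)$ exactly when*

$$r\in U\quad\text{and}\quad\langle s,(1,r)\rangle\ne0 .$$

**Proof.** The first assertion follows from Theorem 5.1. Let $S_r:=\{s\in\mathbb R^{k+1}:\langle s,(1,r)\rangle=0\}$. Put $L_i(T_i^r):=S_r$ for $r\in U$, and $L_i(u):=\mathbb R^{k+1}$ for all other $u\in K_i$. Then (P1) holds. The graph of $L_i$ is convex, since the values are convex and each $T_i^r$ is extreme in $K_i$. This graph is the union of the three sets

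$$(\operatorname{int}K_i)\times\mathbb R^{k+1},\qquad\{T_i^r:r\notin U\}\times\mathbb R^{k+1},\qquad\{(T_i^r,s):r\in\mathbb R^k,\ s\in S_r\}.$$

The complement of $U$ is a projection of the locally closed set $\{(x,r):B_1(x,r)=\dots=B_m(x,r)>0\}$. So all three sets are $\sigma$-compact, and Lemma 4.1(b) and Proposition 4.1 apply.

Let $(u_i)$ be balanced. If some $L_i(u_i)$ is $\mathbb R^{k+1}$, so is $\sum_iL_i(u_i)$. Otherwise $u_i=T_i^{r_i}$ with $r_i\in U$ for all $i$. The $r_i$ are not all equal, since their common value would be a balance point. Two distinct hyperplanes $S_{r_i}$ add up to $\mathbb R^{k+1}$. Hence BCQ holds.

Finally, $[T^r,s,t]$ splits if and only if $s\in\sum_iL_i(T_i^r)$. This sum is $S_r$ for $r\in U$, and $\mathbb R^{k+1}$ otherwise. ∎

**Example 5.2** For $\varphi_1(x)=x^2+\sin x$ and $\varphi_2(x)=x^2$, one has $U=\pi\mathbb Z$. Indeed, the tangent to the sine curve at $r$ meets the curve again unless $r$ is an inflection point. So, for every extension satisfying BCQ, the sum rule holds outside $\pi\mathbb Z$. For one such extension, it fails at every point of $\pi\mathbb Z$.

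We turn to the converse implication.

**Theorem 5.3 (From stable strong duality to closedness)** *Assume that the traces are regular. The following statements are equivalent:*

(i) *SSD forces BCQ,*

(ii) *all the differences $\varphi_i-\varphi_j$ are affine,*

(iii) *SSD and BCQ are equivalent for every extension.*

**Proof.** [(ii) ⟹ (iii)] Under (ii), all the $B_i$ coincide. By strict convexity every point is a balance point, so BCQ forces SSD by Theorem 5.2.

Conversely, take an extension with SSD, and let $x\in V$, $\varepsilon>0$ and

$$x^*\in\overline{\sum_i\partial^\varepsilon f_i(x)}\subset\partial^{m\varepsilon}p(x).$$

The function $\ell:=(x^*,p^*(x^*))$ restricts to some $T^r$, and $\sum_iB_i(x,r)=p(x)-\ell(x)\le m\varepsilon$. By SSD, $\ell=\sum_i\ell_i$ with $\ell_i\in\operatorname{epi}f_i^*$, and necessarily $\ell_i|_V=T_i^r$. Therefore $f_i(x)-\ell_i(x)=B_i(x,r)\le\varepsilon$ for all $i$, and $x^*\in\sum_i\partial^\varepsilon f_i(x)$.

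[(iii) ⟹ (i)] is obvious.

[(i) ⟹ (ii)] Suppose that (ii) fails, and fix $r\in V$. There is $x\ne r$ such that the positive numbers $B_i(x,r)$ are not all equal. Let $\varepsilon$ be the smallest of them. By continuity, there are points $r_i\in\,]x,r]$ with $B_i(x,r_i)=\varepsilon$. We take $r_i=r$ whenever $B_i(x,r)=\varepsilon$. For the other indices $r_i\neq r$, so the $r_i$ are not all equal. The tuple $u_i:=T_i^{r_i}$ is balanced at $(x,\varepsilon)$.

Apply Proposition 4.1 to the profiles $L_i^{r_i}$. For each $r'\in V$, the tuple $(T_i^{r'})$ differs from $(u_i)$. Hence every $[T^{r'},s,t]$ splits, and SSD holds.

Suppose that BCQ holds as well. Then $[\sum_iu_i,1,0]$ has a decomposition (2.4). Put $w_i:=\ell_i|_V\in K_i$. We have $w_i(x)=u_i(x)$ and $w_i(r_i)\le\varphi_i(r_i)=u_i(r_i)$. Since $r_i\in\,]x,r]$, it follows that $w_i(r)\le u_i(r)$. As $\sum_iw_i=\sum_iu_i$, all these inequalities are equalities. Thus $w_i(r_i)=\varphi_i(r_i)$, that is, $w_i=u_i$. Proposition 4.1 now gives $1\in\sum_iL_i^{r_i}(u_i)=\{0\}$, a contradiction. ∎

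For quadratic traces, the relationship between the two conditions can be read from the signature of one form.

**Corollary 5.1** *Let $m=2$, and let $\varphi_1,\varphi_2$ be positive definite quadratic forms on $\mathbb R^k$, $k\geq1$.*

(a) *If $\varphi_1=\varphi_2$, then BCQ and the closed epigraph condition are equivalent for every extension.*

(b) *If $\varphi_1-\varphi_2$ is nonzero and is neither positive nor negative definite, then BCQ forces the closed epigraph condition, but not conversely.*

(c) *If $\varphi_1-\varphi_2$ is positive or negative definite, then neither condition forces the other. Moreover, some extension on $\mathbb R^{2k+2}$ satisfies BCQ while $(\mathrm{FD})_{x^*}$ has no solution for all $x^*$ outside a quadric hypersurface.*

**Proof.** Here $B_i(x,r)=\varphi_i(x-r)$. Thus $U=\emptyset$ if $\varphi_1-\varphi_2$ vanishes at a nonzero vector, and $U=\mathbb R^k$ otherwise. Apply Theorems 5.2 and 5.3. In (c), note that $\nabla\varphi$ is linear and that BCQ gives a zero duality gap [2, Corollary 3.4]. So the failure of strong duality means that the dual problem has no solution. ∎

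For instance, there are $f_1,f_2\in\Gamma(\mathbb R^4)$ with traces $x^2/2$ and $x^2$ that satisfy BCQ and for which $(\mathrm{FD})_{x^*}$, with $x^*=(\xi,s_0,s_1,t)$, has a solution only when $3s_0+\xi s_1=0$. Yet every primal problem has a unique solution and there is no duality gap.

**Remark 5.1** Two cases are not settled here. For nondifferentiable traces on an infinite-dimensional space $V$, we have the sufficient condition of Proposition 3.1 but no characterization. The implication from SSD to BCQ has been characterized for regular traces only.
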